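# How Many Flattenings Determine a Phylogenetic Tree?

Claude

*Autonomous unpublished manuscript*

We show that about $2n$ flattenings, chosen in advance, are necessary and sufficient for their ranks to identify almost every binary tree on $n$ taxa. For any tree, the ranks along $2n+O(n/\log n)$ random partitions distinguish it from all other binary trees, with probability exponentially close to 1. For any fixed list of $(2-\varepsilon)n$ partitions, the proportion of trees identified tends to 0.

Throughout, ranks are those of the exact distribution of a general Markov model with nondegenerate parameters, and the cost of a method is the number of ranks it evaluates. The matrices are exponentially large, and we make no claim about finite alignments.

The question comes from [Eriksson, 2005], where a tree is built from $(n-1)^2-3$ flattenings. Each is used to decide whether a partition is a split, and Eriksson asks whether the ranks of non-splits that are almost splits could give a better algorithm. We answer this for the number of flattenings. Among deterministic algorithms that only test splits, his count is optimal, even in its leading constant. Reading all ranks up to a fixed bound still leaves the count quadratic. With unrestricted ranks, however, a randomized algorithm builds the tree from $O(n)$ flattenings in expectation, using expected polynomial time apart from the rank evaluations.

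We first recall how ranks translate into parsimony lengths and describe the local structure of these lengths. Next we bound the probability that two trees give the same rank on a random partition, which leads to the threshold at $2n$. The algorithm and the quadratic lower bounds come last.

## 1 The model and its flattenings

Trees are unrooted and binary, with leaf set $[n]$ unless stated otherwise. There are $(2n-5)!!\le(2n)^n$ of them. The *parent* of a leaf is its neighbor, and a *cherry* is a pair of leaves with the same parent. Logarithms are natural.

Let $P$ be the joint distribution at the leaves of a Markov model on $T$ with $m\ge2$ states. For $A\subseteq[n]$, the flattening $\mathrm{Flat}_A(P)$ arranges $P$ as a matrix, with rows indexed by the states on $A$ and columns by the states on its complement.

**Definition 1** Let $x$ assign a value in $\{-1,0,1\}$ to each leaf. Color the vertices of $T$ with $\pm1$, agreeing with $x$ wherever $x\ne0$. A *change* is an edge whose ends have different colors. The *parsimony length* $\ell_T(x)$ is the least possible number of changes. We write $\ell_T(A)$ when $x$ is $-1$ on $A$ and $+1$ elsewhere.

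The following is Theorem 1 of [Snyman et al., 2021], who credit an equivalent result to [Casanellas and Fernández-Sánchez, 2011]. It corrects Theorem 19.5 of [Eriksson, 2005].

**Theorem 2** *If the root distribution is positive and all transition matrices are nonsingular with positive entries, then $\mathrm{Flat}_A(P)$ has rank $m^{\ell_T(A)}$.*

We assume these conditions from now on. Evaluating a rank is then the same as evaluating $\ell_T(A)$, and we call this a *query*. A *split test* reports only whether $\ell_T(A)=1$. A list of sets *determines* $T$ if no other tree gives the same answers to all the corresponding queries.

**Example 3** On the tree $(4,(1,(2,3)),(5,6))$, the sets $\{1,2,3\}$, $\{1,3,4\}$ and $\{1,3,5\}$ give ranks $m$, $m^2$ and $m^3$. A split test cannot tell the last two apart. The rank $m^2$ records that the parents of 3, 1 and 4 form a path. □

To our knowledge, the best previous count is $O(n\log n)$. It follows by applying [Kannan et al., 1996] to flattenings of four-taxon marginals, and it cannot be improved with those flattenings because each rank carries one bit. For tree tensor networks, [Cohen, 2026] optimizes the number of copies of a quantum state, using $O(n^2)$ rank tests in the binary case. For arbitrary tensors, finding a near-optimal tree can require exponentially many flattenings [Baba and Owhadi, 2026].

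On the parsimony side, the set of all binary characters of length $k$ determines a tree when $n\ge20k$ [Fischer, 2023]. The length of a random character is asymptotically normal [Steel et al., 1996], and lengths on two trees are compared in [Fischer et al., 2014]. Our threshold argument is modeled on the treatment of coin weighing in [Erdős and Rényi, 1963]. The difficulty here is that $\ell_T(A)$ is not a sum over the elements of $A$.

## 2 Local structure of parsimony

A *branch* is the part of a tree on one side of an edge, together with that edge. Given $x$, let $c(s)$ be the least number of changes in the branch when the vertex from which it hangs has color $s$. The *state* of the branch is $c(-1)-c(+1)$. The next lemma is the algorithm of [Fitch, 1971].

**Lemma 4** *A branch consisting of a leaf $v$ has state $x_v$. A branch formed by joining branches of states $\varphi_1,\varphi_2$ has state $\operatorname{sgn}(\varphi_1+\varphi_2)$. Replacing a branch by a leaf whose value is its state lowers $\ell_T(x)$ by $\min_s c(s)$.*

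*Proof* The first claim is immediate. For the second, put $h=c_1+c_2$, so that $c(s)=\min\{h(s),h(-s)+1\}$. Thus $c(-1)-c(+1)$ is $h(-1)-h(+1)$ truncated to $[-1,1]$. Finally, $c-\min_s c(s)$ is the cost function of a leaf with the same state. □

Call a random variable in $\{-1,0,1\}$ *fair* if it takes the values $+1$ and $-1$ with equal probability, at least $1/4$ each.

**Lemma 5** *If the leaf values are independent and fair, then the state of every branch is fair.*

*Proof* Join two branches whose states are $+1$ with probabilities $a,b\in[1/4,1/2]$. The new state is symmetric and equals $+1$ with probability $a+b-3ab$. This bilinear function is at least $1/4$ at the four corners of the square. □

For a tree with at least three leaves, define
$$\delta(A)=|A|-\ell_T(A),\qquad \mu(L)=\sum_{B\subseteq L}(-1)^{|L\setminus B|}\delta(B).$$
Then $\delta(A)=\sum_{L\subseteq A}\mu(L)$, and $\mu$ vanishes on sets of size at most 1.

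For a set $U$ of internal vertices, let $\partial U$ be the set of edges leaving $U$, and let $a_A(U)$ count the leaves of $A$ with parent in $U$. Coloring exactly $A\cup U$ with $-1$ makes $|A|+|\partial U|-2a_A(U)$ changes. Hence
$$\delta(A)=\max_U\gamma_A(U),\qquad \gamma_A(U)=2a_A(U)-|\partial U|.\tag{1}$$
The function $\gamma_A$ is additive over the components of $U$, and $|\partial U|=|U|+2$ for nonempty connected $U$.

**Lemma 6** *There is an absolute constant $c_0$ such that, for every leaf $v$ and every $s\ge2$,*
$$\sum_{L\ni v,\ |L|=s}|\mu(L)|\le c_0^{\,s}.$$

*Proof* Let $W$ maximize $\gamma_L$, and let $U$ maximize $\gamma_B$ for some $B\subseteq L$. Submodularity of $|\partial U|$ gives
$$\gamma_B(U\cap W)+\gamma_L(U\cup W)\ge\gamma_B(U)+\gamma_L(W),$$
so $U\cap W$ also maximizes $\gamma_B$. Therefore
$$\delta(B)=\sum_i\max_{U\subseteq W_i}\gamma_B(U),$$
where the $W_i$ are the components of $W$. The $i$th term depends only on the leaves of $B$ with parent in $W_i$. So $\mu(L)=0$ unless a single $W_i$ contains the parents of all of $L$. Since $\gamma_L(W_i)\ge0$, that component has at most $2s-2$ vertices.

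A connected set of this size containing the parent of $v$ is traced by a walk of length at most $4s$, so there are at most $3^{5s}$ such sets. Each is adjacent to at most $2s$ leaves, which gives at most $4^s$ choices of $L$. Finally, $|\mu(L)|\le s2^s$. □

## 3 Ties between two trees

Let $T\ne T'$. Repeatedly replace a common cherry by a leaf. This produces distinct trees $S,S'$ with no common cherry, on a leaf set $Y$ with $|Y|\ge4$. The elements of $Y$ stand for disjoint branches common to $T$ and $T'$.

**Definition 7** A *witness* is a set $G\subseteq Y$ with $|G|\le3$ and $\ell_S(G)\ne\ell_{S'}(G)$. Let $d(T,T')$ be the largest number of pairwise disjoint witnesses.

Every cherry of $S$ is a witness, so $d(T,T')\ge1$. We show that few trees have small $d$, and that trees with large $d$ rarely tie.

The first step uses the subtree and chain reductions of [Allen and Steel, 2001]. Disjoint local conflicts were used in [Jones et al., 2021] and [Deen et al., 2022] to construct one character on which two trees differ greatly. We need their effect on a random character.

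**Lemma 8** *For each $T$ and each integer $d\ge1$, at most $(2n)^{51d}$ trees $T'\ne T$ satisfy $d(T,T')\le d$.*

*Proof* Let $Z$ be the union of a largest family of disjoint witnesses. Then $|Z|\le3d$ and every witness meets $Z$, so $S$ has at most $3d$ cherries. The internal vertices of $S$ form the subtree of $T$ spanned by the parents of these cherries. There are thus at most $n^{3d}$ choices for $S$, and at most $n^{3d}$ for $Z$. It remains to count the choices for $S'$, which then determines $T'$.

A *chain* is a sequence of leaves whose parents are distinct and form a path in that order. The leaves of $S$ outside cherries fall into at most $6d$ chains. Removing $Z$ leaves at most $9d$ chains, which cover all but at most $9d$ leaves.

We claim that any one of these chains $y_1,\dots,y_k$ with $k\ge5$ is also a chain of $S'$. It contains no witness, so its parents $p_1,\dots,p_k$ in $S'$ are distinct. Also, each consecutive triple $G$ has $\ell_{S'}(G)=\ell_S(G)\le2$. By (1), some connected $U$ in $S'$ satisfies $2a_G(U)>|U|+2$. Since $a_G(U)\le\min(3,|U|)$, the set $U$ consists of the three parents of $G$.

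It follows that $\{p_1,\dots,p_k\}$ is connected. It is a path, because each $p_i$ has a leaf as a neighbor. The $k-2$ sets $\{p_i,p_{i+1},p_{i+2}\}$ are all the three-vertex intervals of this path. Successive sets share two vertices, so they occur in order. For $k\ge5$, a vertex of the path is determined by the intervals containing it. This proves the claim.

Now delete all but the first and last leaf of each chain with $k\ge5$. At most $9d+4\cdot9d=45d$ leaves remain. The restriction of $S'$ to them determines $S'$, since the deleted leaves are reinserted in order between the parents of $y_1$ and $y_k$. There are at most $(2n)^{45d}$ such restrictions. □

**Theorem 9** *There is an absolute constant $C$ such that, for all $T\ne T'$ and uniformly random $A\subseteq[n]$,*
$$\operatorname{Prob}\big(\ell_T(A)=\ell_{T'}(A)\big)\le\min\left\{\frac{255}{256},\ \frac{C}{\sqrt{d(T,T')}}\right\}.$$

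*Proof* Let $y$ be the vector of states of the common branches indexed by $Y$. By Lemmas 4 and 5, its coordinates are independent and fair, and
$$\ell_T(A)-\ell_{T'}(A)=f(y),\qquad f=\ell_S-\ell_{S'}.$$

*The first bound.* Let $\{a,b\}$ be a cherry of $S$. The path from $a$ to $b$ in $S'$ has at least two internal vertices. With probability at least $1/16$, the branches hanging off the path at the first two both have state $+1$. Fix all coordinates except $y_a,y_b$ so that this holds.

The branch made of $a$ and these two branches has state $\operatorname{sgn}(\operatorname{sgn}(y_a+1)+1)=1$, whatever $y_a$ is. So $\ell_{S'}$ is a function of $y_a$ plus a function of $y_b$. In $S$, on the other hand,
$$\ell_S(+,+)+\ell_S(-,-)-\ell_S(+,-)-\ell_S(-,+)=|z|-2\ne0,$$
where $z$ is the state of the third branch at the cherry. Hence $f\ne0$ for one of these four values of $(y_a,y_b)$. Each has probability at least $1/16$, which gives the first bound.

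*Separating the witnesses.* For the second bound we may assume $d=d(T,T')\ge2^{24}$. From $d$ disjoint witnesses, make $k=\lfloor d/2^{23}\rfloor$ independent uniform choices. Call a choice *good* if, in both $S$ and $S'$, it is at distance more than 16 from every vertex of degree 1 or 3 in the subtree spanned by the other choices.

There are at most $12k$ such vertices in the two trees, and each is within distance 16 of at most $3\cdot2^{16}$ witnesses. So each choice is good with probability at least $1/2$. Fix an outcome with good choices $G_1,\dots,G_h$, where $h\ge k/2$.

In either tree, let $H$ be the subtree spanned by $G_1\cup\dots\cup G_h$. The $G_i$ are at pairwise distance more than 16. At most three vertices of degree 3 in $H$ lie within distance 8 of $G_i$, since these can only be vertices created by adding the leaves of $G_i$.

Let $E_i$ be the event that, in both trees, every branch hanging off $H$ at a vertex within distance 8 of $G_i$ has state $+1$. There are at most $6\cdot2^8=1536$ such branches, and they contain no leaf of any $G_j$. States are increasing functions of $y$, and increasing events in independent variables are positively correlated [Harris, 1960]. Thus $\operatorname{Prob}(E_i)\ge4^{-1536}$.

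*The effect of one witness.* Suppose $E_i$ holds. We claim that switching $y$ on $G_i$ from all $+1$ to all $-1$ changes $\ell_S(y)$ by exactly $\ell_S(G_i)$.

By Lemma 4, we may replace the branches of $S$ named in $E_i$ by new leaves of value $+1$. Call an edge a *barrier* if both its ends carry a new leaf. Recoloring both ends of a barrier with $+1$ never increases the number of changes: if anything is recolored, two changes disappear and at most two appear. We may therefore fix the ends of all barriers to be $+1$, and minimize separately over the components left by deleting them.

Consider a path from a leaf of $G_i$ to a leaf that is neither new nor in $G_i$. Its first eight internal vertices exist and lie in $H$. At most three have degree 3 in $H$, so two consecutive ones form a barrier. The effect of the switch is consequently independent of the values at all such leaves. Taking these values to be $+1$ proves the claim.

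The same argument applies to $S'$. On $E_i$, the switch therefore changes $f$ by $w_i=\ell_S(G_i)-\ell_{S'}(G_i)\ne0$.

*Combining the witnesses.* Let $F_i$ be the event that $E_i$ holds and $y$ is constant and nonzero on $G_i$. Let $J=\{i:F_i\text{ holds}\}$. Then $\mathbb E|J|\ge4^{-1539}h$.

Each coordinate of $y$ affects at most two of the $F_i$, since the branches hanging off $H$ in each tree are disjoint. In the Hoeffding orthogonal decomposition, each nonconstant component therefore occurs in at most two of the indicators of the $F_i$. Cauchy–Schwarz gives $\operatorname{Var}|J|\le2h$. By Chebyshev's inequality, $|J|\ge\frac12\mathbb E|J|$ except with probability $O(1/d)$.

Condition on $J$ and on $y$ outside $\bigcup_{i\in J}G_i$. The signs on the sets $G_i$, $i\in J$, are independent and uniform, and
$$f(y)=\text{constant}+\sum_{i\in J}w_i\,\mathbf 1[y=-1\text{ on }G_i].$$
By the Littlewood–Offord inequality of [Erdős, 1945], such a sum with nonzero coefficients takes any given value with probability $O(|J|^{-1/2})$. This proves the second bound. □

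## 4 The threshold at $2n$

**Theorem 10** *There is an absolute constant $K$ such that the following holds for large $n$ and every tree $T$. If $q\ge2n+Kn/\log n$, then $q$ independent uniformly random subsets of $[n]$ determine $T$ with probability at least $1-2e^{-n/256}$.*

*Proof* We bound the expected number of trees $T'\ne T$ that tie with $T$ on all $q$ sets. Put $d_0=n/(256\cdot51\log(2n))$, and apply Lemma 8 and Theorem 9 in three ranges of $d=d(T,T')$.

Trees with $d\le d_0$ contribute at most
$$e^{n/256}e^{-q/256}\le e^{-n/256}.$$
Trees with $d_0<d\le n/102$ contribute at most
$$(2n)^{n/2}(C^2/d_0)^n=n^{-n/2+o(n)}.$$
The remaining trees contribute at most
$$(2n)^n(102C^2/n)^{q/2}\le\exp\big(n\log(204C^2)-(1-o(1))Kn/2\big).$$
For large enough $K$, the last expression is at most $e^{-n}$. □

By averaging, some fixed list of this length determines all but an exponentially small proportion of trees. No choice of list does substantially better.

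**Theorem 11** *Let $t\ge70$ and $1\le q\le2n-tn/\log n$. Any list $A_1,\dots,A_q$ determines at most a proportion $2e^{-t/8}$ of the trees of each unlabeled shape.*

*Proof* A shape has at most $n2^{n-2}$ automorphisms, so it has at least $(n/11)^n$ distinct labelings. Label it uniformly at random. Exchanging two labels changes $\ell_T(A_i)$ by at most 2. Exposing the labels one at a time therefore gives a martingale with increments at most 2 in absolute value, and $\operatorname{Var}\ell_T(A_i)\le4n$.

Let $b_i$ be an integer nearest the mean of $\ell_T(A_i)$, so that $\mathbb E|\ell_T(A_i)-b_i|\le3\sqrt n$. Put $\lambda=e^{t/8}$ and $M=3\lambda q\sqrt n$. Except with probability $1/\lambda$, we have $\sum_i|\ell_T(A_i)-b_i|\le M$. The number of answer vectors satisfying this inequality is at most
$$2^q\binom{\lfloor M\rfloor+q}{q}\le(22\lambda\sqrt n)^q.$$
Each belongs to at most one determined tree. The proportion determined is thus at most
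$$\lambda^{-1}+(22\lambda\sqrt n)^q(11/n)^n\le e^{-t/8}+(5324e^{-t/4})^n\le2e^{-t/8}.\qquad\square$$

Taking $t=\varepsilon\log n$ shows that, for large $n$, a list of $(2-\varepsilon)n$ flattenings determines at most a proportion $2n^{-\varepsilon/8}$ of all trees.

**Corollary 12** *With unlimited computation, a deterministic algorithm finds every tree from $(4+o(1))n$ queries, made in two batches.*

*Proof* Put $d=\lceil n/\log^2n\rceil$. There are at most $(2n)^{2n}$ pairs of trees. By Theorem 9 and a union bound, some list of $(4+o(1))n$ sets separates every pair with $d(T,T')>d$. After these queries, Lemma 8 leaves $\exp(O(n/\log n))$ candidates. By the first bound of Theorem 9, some further list of $O(n/\log n)$ sets separates all pairs of candidates. □

## 5 A linear-query algorithm

Theorem 10 gives no efficient way to recover the tree. We now obtain one, at the price of a larger constant and adaptive queries. It uses two results on coin weighing.

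**Lemma 13** *Let $W$ be an unknown subset of a known $N$-element set, accessible through the numbers $|B\cap W|$. It can be found deterministically in polynomial time from*

1. *$O(N/\log(N+1))$ such numbers* [Lindström, 1965];
2. *$O(D\log(N+1)/\log(D+1))$ adaptively chosen such numbers, when $|W|=D\ge1$* [Bshouty, 2009].

The use of coin weighing to find a hidden matching is due to [Grebinski and Kucherov, 2000]. It was applied to the rank functions of partition matroids in [Chakrabarty and Liao, 2024]. We create hidden matchings by sampling leaves so sparsely that the higher terms of $\delta(A)=\sum_{L\subseteq A}\mu(L)$ usually disappear.

Root $T$ at a leaf $\rho$. A *clade* is the side of a split not containing $\rho$. The algorithm works with the unknown tree $S$ obtained by contracting the clades found so far. Write $Y$ for its leaves other than $\rho$. By Lemma 4, a query to $S$ costs one query to $T$. In this section $\delta$ and $\mu$ refer to $S$.

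**Definition 14** A *link* is a set $L\subseteq Y$ of size 2 or 3 with $\mu(L)\ne0$. A *caterpillar clade* is a sequence $x_1,\dots,x_k$ in $Y$, with $k\ge2$, all of whose initial segments are clades.

**Lemma 15** *Every link has $\mu=1$, and each leaf lies in $O(1)$ links. The links of size 2 are the cherries in $Y$. Every three consecutive leaves of a caterpillar clade form a link.*

*Proof* For a pair, $\mu=2-\ell_S$. For a triple containing a cherry, $\mu=2-\ell_S$ and $\ell_S\in\{1,2\}$. For any other triple, $\mu=3-\ell_S$ and $\ell_S\in\{2,3\}$. In a caterpillar clade, the first triple contains a cherry and has length 1. The later triples contain no cherry and have length 2. The bound on the number of links follows from Lemma 6. □

The algorithm keeps a list of known links and looks for more in *trials*. A trial of order $j\in\{2,3\}$ uses $p=n^{-0.9/j}$. Each leaf of $Y$ independently joins one of the disjoint sets $V_1,\dots,V_j$ with probability $p$ each, and otherwise joins none. A link of size $j$ is *transversal* if it meets every $V_i$.

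For $B_i\subseteq V_i$, inclusion–exclusion gives
$$\sum_{I\subseteq[j]}(-1)^{j-|I|}\,\delta\Big(\bigcup_{i\in I}B_i\Big)=\sum_{\substack{L\subseteq B_1\cup\dots\cup B_j\\ L\text{ meets every }B_i}}\mu(L).\tag{2}$$
Let $g(B_1,\dots,B_j)$ be this number minus the number of known transversal links inside $\bigcup B_i$. It costs at most seven queries.

Call the trial *clean* if $V=\bigcup V_i$ contains no set $L$ with $|L|>j$ and $\mu(L)\ne0$, and the links of size $j$ inside $V$ are pairwise disjoint.

**Lemma 16** *In a clean trial, $D=g(V_1,\dots,V_j)$ is the number of unknown transversal links. They can all be found in polynomial time with $O(D+n^{0.05})$ queries.*

*Proof* By (2), $g$ counts the unknown transversal links inside $\bigcup B_i$, and these links are disjoint. Suppose $D\ge1$, and let $W_i\subseteq V_i$ be the leaves they cover. If all arguments except the $i$th are the full sets, then $g=|B_i\cap W_i|$. Lemma 13(2) finds $W_i$ with
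$$O(D\log n/\log(D+1))=O(D+n^{0.05})$$
queries. The equality follows by treating $D\ge n^{0.04}$ and $D<n^{0.04}$ separately.

Number $W_1$ in binary, using $\lceil\log_2D\rceil$ digits. For one digit position, let $B_1$ consist of the elements with digit 1. For $i\ge2$, vary $B_i\subseteq W_i$, keeping any remaining argument full. Then $g$ counts the elements of $B_i$ whose partner in $W_1$ has digit 1. Lemma 13(1) finds these elements with $O(D/\log(D+1))$ queries. Doing this for every position and every $i$ identifies the links with $O(D)$ queries. □

**Algorithm 17 (Tree construction from ranks)**

**Input:** Query access to a tree $T$ on $n$ leaves. (For bounded $n$, query all sets instead.)

**Output:** The clades of $T$.

**Initialization:** Choose $\rho$, put $Y=[n]\setminus\{\rho\}$, and start with no known links.

**Loop:** While $|Y|>1$, perform the following round.

1. For each $j\in\{2,3\}$, run $\lceil3n^{0.9}\log n\rceil$ trials. In each trial compute $D$. If $D>0$, run the procedure of Lemma 16, abandoning it if it meets an inconsistency or exceeds its query or time bound. Evaluate $\mu$ on each of the at most $D$ sets returned, and record those that are links.
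2. For each known cherry $\{x_1,x_2\}$, grow a sequence. Given $x_1,\dots,x_i$, try each new leaf $y$ sharing a known link with $x_i$. If $\ell_S(\{x_1,\dots,x_i,y\})=1$, put $x_{i+1}=y$. Stop when no such leaf exists.
3. Output the initial segments of these sequences as clades. Contract each sequence to a leaf, and forget the links meeting it.

**Theorem 18** *Algorithm 17 outputs $T$ with probability 1. It makes $O(n)$ queries in expectation, and its expected running time, apart from answering queries, is polynomial.*

*Proof* Every recorded link and clade is checked directly. The sequences in step 2 are disjoint, since they are clades containing one cherry each. Each extension joins two sibling clades, so on termination all clades have been found.

*A transversal link is usually found.* A trial is unclean only if $V$ contains a *bad set*: either a set $L$ with $|L|>j$ and $\mu(L)\ne0$, or the union of two distinct intersecting links of size $j$. Bad sets have more than $j$ elements. By Lemma 6, each leaf lies in at most $c_1^{\,s}$ bad sets of size $s$, for an absolute constant $c_1$.

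Condition on a given link being transversal. Counting separately the bad sets that miss it and those that meet it, the trial is unclean with probability at most
$$n\sum_{s>j}(c_1jp)^s+j\sum_{s>j}c_1^{\,s}(jp)^{s-j}=O(np^{j+1}+p)=o(1).$$
So an unknown transversal link is found with conditional probability at least $1/2$, whatever happened earlier.

*The number of rounds.* A link of size $j$ is transversal with probability $j!\,p^j\ge2n^{-0.9}$. It is therefore still unknown after step 1 with probability at most $n^{-3}$. With probability at least $1/2$, all $O(n)$ links of $S$ are then known, and by Lemma 15 the round contracts every maximal caterpillar clade.

In that case each new cherry consists of two newly contracted leaves, by maximality. The number of cherries in $Y$ thus falls by at least half. It never increases in any round, so the expected number of rounds is $O(\log n)$.

*The number of queries.* Contraction does not change $\mu$ on sets of untouched leaves. Every new link therefore contains a new leaf. Fewer than $2n$ leaves ever exist, so only $O(n)$ links ever exist.

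Let $u$ be the number of unknown transversal links in a trial. The trial finds at least $\frac12\mathbb Eu$ links in expectation, and each link is found only once. Hence the sum of $u$ over all trials has expectation $O(n)$.

Whether or not a trial is clean, (2) gives
$$D\le u+\sum_{L\subseteq V,\ |L|>j}|\mu(L)|.$$
By Lemma 6, the last sum has expectation $O(np^{j+1})=O(1)$. The expected total cost of step 1 is consequently
$$O(n)+O(\log n)\cdot O(n^{0.9}\log n)\cdot O(n^{0.05})=O(n).$$
Step 2 costs $O(1)$ queries for each leaf contracted, which is $O(n)$ in all. Each round takes polynomial time. □

The order $n$ is optimal. A query has at most $n/2$ possible answers, so for each choice of random bits, $q$ queries lead to at most $(n/2)^q$ outputs. Since there are at least $(n/11)^n$ trees, success with probability $1/2$ requires $q\ge n-O(n/\log n)$.

## 6 Splits and near-splits

We finish by showing that large ranks are essential. Say that a query is *capped at $r$* if it returns $\min\{\ell_T(A),r+1\}$. Such a query reveals the rank only when that rank is at most $m^r$.

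A *caterpillar* is a tree whose nontrivial splits are given by the initial segments of an ordering of its leaves.

**Theorem 19** *Suppose a randomized algorithm finds every tree with probability at least $1/2$, using at most $q$ queries capped at $r\ge1$. Then $q=\Omega(n^2/r^3)$.*

*Proof* We may assume that $n$ is large and $12r\le n^{2/3}$. Let $T$ be a uniformly labeled caterpillar. Fix a set $A$, of size $a\le n/2$ without loss of generality, and call $\min\{a,r+1\}$ its *default answer*.

If $a\le12r$, any other answer requires $\mu(L)\ne0$ for some $L\subseteq A$. A caterpillar has two cherries, so by Lemma 6 this has probability at most
$$2(a/n)^2+n\sum_{s\ge3}(c_0a/n)^s=O(r^3/n^2).$$
If $a>12r$, any other answer requires $1\le\ell_T(A)\le r$. At most $2(2n)^r$ sets have this property, while $\binom na\ge\binom n{12r}\ge n^{4r}$. The probability is then at most $4/n^3$.

Fix the algorithm's random bits and follow the queries it makes when given default answers. The true answers depart from these with probability $O(qr^3/n^2)$. If they do not depart, the algorithm outputs one fixed tree. Its success probability is therefore at most $O(qr^3/n^2)+8/n!$. □

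On an exact distribution, Eriksson's algorithm needs only split tests, because its score vanishes precisely on splits. Theorem 19 thus shows that $\Theta(n^2)$ is the correct order for every fixed cap. For split tests we can also find the constant.

**Theorem 20** *A deterministic algorithm that finds every tree using split tests makes at least $(1-o(1))n^2$ tests in the worst case.*

*Proof* Fix a small $\varepsilon>0$ and let $n$ be large. We may assume that the algorithm makes at most $n^2$ tests, all with at least two leaves on each side. An adversary will build a caterpillar from both ends.

A partition is *forbidden* once it has been answered "no". For a nonempty set $R$, let $\nu_s(R)$ count the $s$-element sets $Z$ of unplaced leaves, disjoint from $R$, for which $R\cup Z$ is a side of a forbidden partition. Call $R$ *light* if $\nu_1(R)\le\varepsilon n$ and $\nu_2(R)\le n^{3/2}$.

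The adversary answers "no" to the first $\lfloor(1/2-\varepsilon)n^2\rfloor$ tests, or until the algorithm halts. Summing over pairs $R$ gives $\sum\nu_1(R)\le3n^2$ and $\sum\nu_2(R)\le6n^2$, so only $O(n/\varepsilon)$ pairs are not light. At least $\varepsilon n^2-n/2$ pairs are not forbidden. The adversary chooses two disjoint pairs that are light and not forbidden, and places them as the two *ends* of the caterpillar.

From now on it answers "yes" only to splits already placed. Let $k$ be the number of unplaced leaves. A test with a side $R\cup Z$, where $R$ is a current end and $Z$ consists of one or two unplaced leaves, is *charged* to that end. For $k\ge5$, no test is charged to both ends. Whenever an end has received at least $k-3\varepsilon n$ charges since it last grew, the adversary extends it by one leaf $y$, chosen so that $R\cup\{y\}$ is light and not forbidden.

Such a leaf exists as long as the end has at most $k-3\varepsilon n+2$ charges, which the rule ensures. Indeed, $\nu_1(R)\le k-2\varepsilon n+2$, so at least $2\varepsilon n-2$ extensions are not forbidden. Moreover,
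$$\sum_y\nu_1(R\cup\{y\})=2\nu_2(R)\le2(n^{3/2}+n),\qquad \sum_y\nu_2(R\cup\{y\})=3\nu_3(R)\le3n^2,$$
so only $O(\sqrt n/\varepsilon)$ extensions are not light.

Stop when the algorithm halts or when $k$ first falls to at most $5\varepsilon n$. Extend each end once more by the same argument. Both ends are now light, and $k\ge5\varepsilon n-3$. If the remaining leaves are placed in random order, the expected number of forbidden splits is at most
$$\frac{2\varepsilon n}{k}+\frac{2n^{3/2}}{\binom k2}+\frac{n^2}{\binom k3}\le\frac25+o(1).$$
At least two trees are therefore consistent with all the answers, and a correct algorithm cannot have halted. Counting the charges, it has made at least
$$\lfloor(1/2-\varepsilon)n^2\rfloor+\sum_{5\varepsilon n<k\le n-4}(k-3\varepsilon n)=(1-O(\varepsilon))n^2$$
tests. □

Two questions remain. We do not know whether adaptive queries can lower the constant 2. We also do not know whether a single list of $O(n)$ flattenings determines every tree without exception. Theorem 9 and a union bound give such a list of length $O(n\log n)$.
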